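# Randomized Neural Networks Select the Radiation Condition through the Phase of Their Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-decomposed randomized neural network collocation treats an unbounded domain without any equation at infinity, so it is not clear which exterior solution it computes. We answer this question for a ridge-regularized method applied to $-\Delta u+(\gamma+q)u=f$ outside an analytic obstacle in $\mathbb R^d$, $d\ge2$. The data are analytic in the near field, and $q$ and $f$ vanish in the far field. The far-field network has radial Gaussian or $\tanh$ features, whose random weights cover a growing range of scales and share a phase $e^{-i\theta}$. Only the physical equations are collocated, at real points of a ball that may stay fixed if it is large enough. We prove that, with high probability, the method converges on bounded sets to the solution that decays along the complex ray $\arg r=\theta$, provided that $\gamma e^{2i\theta}\notin(-\infty,0]$ and that this exterior problem is well posed. For the Helmholtz equation with real $q$ the threshold is sharp: an arbitrarily small positive phase gives the outgoing wave, a negative phase gives the incoming wave, and real weights give neither in general. With parameters independent of the wavenumber, $2n$ neurons achieve the error $\exp(-n^{1/d}/\log^6n)$. In contrast, with Gaussian features whose weights are uniform in a fixed range, the same collocation scheme can converge to an exponentially growing solution of $-\Delta u+u=0$.

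## 1. Introduction

An elliptic equation on an exterior domain does not determine its solution until a condition at infinity is added. For $-\Delta u+u=f$ one asks for decay. For the Helmholtz equation one asks for the Sommerfeld condition. This is more delicate, because incoming and outgoing waves decay at the same rate.

Classical volume discretizations supply the missing condition in two main ways. The first changes the problem, by an absorbing boundary condition [10], a perfectly matched layer [4], or complex scaling [2, 19]. The second uses a Galerkin form for the whole exterior with special basis functions, as in Hardy space infinite elements [12] and the complex basis function method of McCurdy and Rescigno [15]. The latter uses Gaussians with complex exponents, and the idea of giving the weights a phase comes from it. That method rests on a bilinear form without complex conjugation, which a contour deformation relates to complex scaling. A sum of squared residuals at finitely many real points cannot be deformed in this way.

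Randomized neural networks (RaNNs) freeze their hidden parameters and find the output layer by linear least squares [5, 8]. Convergence theory for them includes [6] and the spectral rates of Ming and Yu [16]. On $\mathbb R^d$, Mao, Shi and Zhou [14] prove algebraic rates for ReLU$^k$ networks under a stability assumption in Gaussian Sobolev norms. The operator $-\Delta+\gamma$ has a kernel in those spaces, since it annihilates $e^{\sqrt\gamma x_1}$.

Wang, Dang, Wang and Guo [21] proposed to dispense with artificial boundary conditions by assigning the exterior to a separate far-field subnetwork. Their linear system has rows for the equation, the boundary and the interface, and none for infinity. Their error estimate assumes stability of a loss on the whole domain and control of the unsampled tail. Their approximation theory excludes $\tanh$, and they leave oscillatory far fields for future work. Behind these issues lies one question: which condition at infinity, if any, does a far-field network impose?

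We show that it can impose an exact radiation condition, and that the weight distribution decides which one. Correct and incorrect exterior solutions both have zero residual at the collocation points. What separates them is the size of the output coefficients needed to represent them.

The main contributions are as follows. They concern ridge-regularized collocation, analytic near-field data, and a homogeneous constant-coefficient equation in the far field.

- **A selection theorem.** Let $e^{-L}$ be the ridge parameter and $T$ the collocation radius, with $T$ and $L/T$ sufficiently large. Suppose that $\gamma e^{2i\theta}\notin(-\infty,0]$ and that the problem with decay along $\arg r=\theta$ is well posed. Then the fully discrete method of Section 2 converges locally to its solution, with high probability. The error is at most $\exp(-c(LT^2)^{1/3})$ for Gaussians and $\exp(-c(LT)^{1/2})$ for $\tanh$, with explicit $c$ (Theorem 3.8). Stability of the discrete loss is part of what we prove.
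- **A sharp threshold for scattering.** For the Helmholtz equation with real $q$ and real data that radiate, the method converges to the outgoing solution if and only if $\theta>0$ (Corollary 4.1). One sequence of trial spaces serves all wavenumbers, at a rate that is exponential in $n^{1/d}$ up to logarithms (Corollary 3.9).
- **A failure theorem.** With the Gaussian features and fixed uniform weight ranges of [21], the regularized loss can tend to zero exponentially while the computed solution converges to the wrong function, even for $\gamma=1$ (Theorem 4.4).

The role of coefficient size is familiar from frame approximation [1] and the method of fundamental solutions [3]. The proofs use three classical tools: quantitative analytic continuation (see [20]), Blaschke products with nearly extremal zeros [11, 18], and the $\bar\partial$-correction of a cutoff [13]. The new point is that the resulting approximation and stability bounds contain the same constant. They can therefore be compared for an arbitrarily small phase.

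Section 2 defines the method, and Section 3 proves the selection theorem. Section 4 applies it to model problems and proves the failure theorem. Section 5 concludes.

## 2. Domain-Decomposed RaNN Collocation without a Condition at Infinity

### 2.1 Near–Far Decomposition and Radiating Solutions

Let $d\ge2$. Let $D$ be a bounded open set, possibly empty, such that $\overline D\subset B_R$ and $\Omega=\mathbb R^d\setminus\overline D$ is connected. Put
$$\Omega_1=\Omega\cap B_R,\qquad \Omega_2=\{|x|>R\},\qquad \Gamma=\partial B_R,\qquad \Omega_{2,T}=\{R\le|x|\le T\}.$$
For $\gamma\in\mathbb C\setminus\{0\}$, consider
$$\mathcal Gu+qu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial D,\qquad \mathcal G=-\Delta+\gamma.\tag{2.1}$$

**Assumption 2.1 (Data).** The set $D$ has a real-analytic boundary, on which $g$ is analytic. The functions $q$ and $f$ vanish in $\Omega_2$, and their restrictions to $\Omega_1$ extend analytically to a neighborhood of $\overline{\Omega_1}$.

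The data may be complex-valued, and $q,f$ may jump across $\Gamma$. For a root $\kappa$ of $\kappa^2=\gamma$ with $|\arg\kappa|<\pi$, a radial fundamental solution of $\mathcal G$ is
$$\Phi_\kappa(r)=(2\pi)^{-d/2}\kappa^{d/2-1}r^{1-d/2}K_{d/2-1}(\kappa r).$$
For $d=3$ this is $e^{-\kappa r}/(4\pi r)$.

**Definition 2.2.** A function is *$\kappa$-radiating* if it agrees for large $|x|$ with $\Phi_\kappa*F$ for some compactly supported distribution $F$.

For $\kappa>0$ this is the decay condition. For $k>0$ and $\kappa=-ik$ or $\kappa=ik$, it is the outgoing or incoming Sommerfeld condition, respectively. A $\kappa$-radiating function $W$ on $\mathbb R^d$ differs from $\Phi_\kappa*F$ by a compactly supported distribution, so
$$W=\Phi_\kappa*\mathcal GW.\tag{2.2}$$

**Assumption 2.3 (Well-posedness at $\kappa$).** For every $R'\ge R$, every $F\in L^2(\Omega)$ supported in $\overline{B_{R'}}$, and every $g_0\in H^{3/2}(\partial D)$, the problem $\mathcal GW+qW=F$, $W|_{\partial D}=g_0$ has a unique $\kappa$-radiating solution in $H^2_{\rm loc}(\overline\Omega)$, and
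$$\|W\|_{H^2(\Omega\cap B_{R'})}\le C_{R'}\big(\|F\|_{L^2}+\|g_0\|_{H^{3/2}}\big).$$

This assumption concerns only the differential equation. It holds for $\kappa>0$ and $q\ge0$ by coercivity. It holds for $\kappa=\pm ik$ and real $q$ by Rellich's theorem, unique continuation and the Fredholm alternative. For real $q$ it fails only at a discrete set of $\kappa$, corresponding to eigenvalues and resonances [9, 19].

Let $u_\kappa$ be the $\kappa$-radiating solution of (2.1). Solutions of elliptic boundary problems with analytic data are analytic up to the boundary [17, §6.7]. This also applies at $\Gamma$, where reflection turns the transmission problem into an elliptic boundary problem for a system. Thus $u_\kappa|_{\Omega_1}$ extends analytically to a neighborhood of $\overline{\Omega_1}$. Likewise $u_\kappa|_{\Omega_2}$ extends as a solution of $\mathcal Gu=0$ to $|x|>R_-$, for some $R_-<R$. We call these extensions $u_1$ and $u_2$.

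### 2.2 Randomized Neural Trial Spaces

Let $L$ be a large integer and set
$$A=L\log^3L,\qquad R_0=R(1-1/\log L),\qquad n=\lceil L^d\log^{4d+2}L\rceil.$$
The trial function $v$ equals $v_1$ on $\Omega_1$ and $v_2$ on $\Omega_2$, where
$$v_1(x)=\sum_{j=1}^nU^{(1)}_je^{-A|x-y_j^{(1)}|^2},\qquad v_2(x)=\sum_{j=1}^nU_j^{(2)}\rho\big(e^{-i\theta}a_j^{1/\nu}|x-y_j^{(2)}|\big),\qquad U\in\mathbb C^{2n}.$$
The activation is $\rho(t)=\rho_0(t^\nu)$, with one of two choices:

- Gaussian: $\rho_0(t)=e^{-t}$ and $\nu=2$.
- Hyperbolic tangent: $\rho_0(t)=\tanh t$ and $\nu=1$.

The phase is fixed and always satisfies $|\theta|<\pi/(2\nu)$. With $\zeta=e^{-i\nu\theta}$, a far-field feature is $\rho_0(\zeta ar^\nu)$, where $r=|x-y|$.

All hidden parameters are independent. The near-field centers have law $\pi_1$, the product of arcsine laws on $[-2R,2R]^d$. The far-field parameters $(s,y)$ have law $\pi_2$, defined as follows. The center $y$ is uniform on the sphere $|y|=R_0$, and $s=\log(a+L^{-3})$ has the arcsine law on the interval corresponding to $0\le a\le A$. Neither law depends on $\gamma$ or on the data. Unlike the tensor-product features of [21], these features are radial.

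We use two elementary bounds. Write $\mathbb H=\{\operatorname{Re}t>0\}$.

- **(P1)** $|\rho_0(t)|\le C|t|/\operatorname{Re}t$ on $\mathbb H$. For $\tanh$ and $|t|\ge1$, this follows from $|\tanh t|\le\coth\operatorname{Re}t$.
- **(P2)** There is $\delta_0>0$ such that, for large $L$ and $0<r\le2L$, a far-field feature stays holomorphic and uniformly bounded when $s$ and $r^2$ are replaced by $s+\delta_1$ and $r^2(1+\delta_2)$, with complex $|\delta_i|\le\delta_0$.

For (P2), note that the argument of $\rho_0$ stays within $C/L$ of a fixed sector of half-angle less than $\pi/2$ about the positive axis.

### 2.3 Collocation Least-Squares Form

Fix an exponent $M$. Finite sets $X_1\subset\overline{\Omega_1}$, $X_2\subset\Omega_{2,T'}$, $X_D\subset\partial D$ and $X_\Gamma\subset\Gamma$ are *$(T,T')$-admissible* if they contain at most $L^M$ points in total, and $X_1$, $X_2\cap\Omega_{2,T}$, $X_D$, $X_\Gamma$ are $L^{-3}$-dense in $\overline{\Omega_1}$, $\Omega_{2,T}$, $\partial D$, $\Gamma$, respectively.

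With $[v]=v_1-v_2$, define
$$\begin{aligned}\mathcal L(U)={}&\sum_{X_1}|\mathcal Gv_1+qv_1-f|^2+\sum_{X_2}|\mathcal Gv_2|^2+\sum_{X_D}|v_1-g|^2\\&+\sum_{X_\Gamma}\big(|[v]|^2+|[\partial_rv]|^2\big)+e^{-2L}|U|^2.\end{aligned}\tag{2.3}$$
The computed solution $u_L$ is the trial function of the unique minimizer. The loss contains $\gamma$, but no choice of its square root.

## 3. Numerical Analysis

Throughout this section $\gamma e^{2i\theta}\notin(-\infty,0]$, and $\kappa$ is the root of $\gamma$ for which
$$\kappa e^{i\theta}=|\kappa|e^{i\psi},\qquad|\psi|<\pi/2.\tag{3.1}$$
Thus $e^{-\kappa r}$ decays along $\arg r=\theta$. Assumptions 2.1 and 2.3 are in force for this root. On the sector $\Sigma=\{|\arg r-\theta|\le\pi/(2\nu)\}$, the standard bounds for $K_{d/2-1}$ give
$$|\Phi_\kappa(r)|\le C(1+|r|^{-d})e^{-\operatorname{Re}(\kappa r)}.\tag{3.2}$$

Define
$$\alpha=\frac12-\frac{\nu\theta}{\pi},\qquad\sigma=\frac1{\pi\alpha^\alpha(1-\alpha)^{1-\alpha}},\qquad b_0=\Big(1+\frac1\nu\Big)(\nu\sigma|\kappa|^\nu)^{1/(\nu+1)},$$
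$$b_1=b_0\max\Big\{0,\cos\frac{\nu(\pi-|\psi|)}{\nu+1}\Big\},\qquad b_2=b_0\cos\frac{\nu\psi}{\nu+1},\qquad\lambda=(LT^\nu)^{1/(\nu+1)}.$$
Since $|\psi|<\pi-|\psi|$, we have $b_1<b_2$. The constant $b_0$ arises from
$$\inf_{\ell>0}\big(|\kappa|\xi_1\ell+\sigma\xi_2\ell^{-\nu}\big)=b_0(\xi_1^\nu\xi_2)^{1/(\nu+1)},\qquad\xi_1,\xi_2\ge0.\tag{3.3}$$

The collocation sets are $(T,T')$-admissible, where, for a large constant $T_0$,
$$T_0\le T\le L/T_0,\qquad T\le T'\le(1+1/T_0)T.\tag{3.4}$$
Then $\lambda\ge L^{1/3}$, $\lambda/T\ge T_0^{1/3}$ and $L/\lambda\ge T_0^{1/2}$.

We write $X\lesssim Y$ if $X\le L^CY$ for all large $L$. Constants may depend on all fixed quantities. They do not depend on $T$, $T'$, the collocation sets, the random parameters or $U$.

### 3.1 Harmonic Measure of the Collocation Region

Up to a bounded shift, the variable $\tau=\zeta(r/T)^\nu$ maps $\Sigma$ to the right half-plane and the sampled radii to the slit $\mathcal S=\zeta(0,1]$. Let $h$ be the harmonic measure of $\mathcal S$ in $\mathbb H\setminus\mathcal S$, extended by $1$ on $\mathcal S$. The two-constants theorem states that if $F$ is holomorphic in $\mathbb H$, with $|F|\le M_2$ there and $|F|\le M_1\le M_2$ on $\mathcal S$, then $|F|\le M_1^hM_2^{1-h}$.

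**Lemma 3.1.**

(a) We have $h(\tau)=(\sigma+o(1))\operatorname{Re}(1/\tau)$ uniformly as $\tau\to\infty$ in $\mathbb H$. On each bounded part of a ray from $0$ in $\mathbb H$, the function $h$ has a positive lower bound.

(b) For every $\varepsilon'>0$ there are $N>0$ and a holomorphic function $\Theta$ on $\mathbb H$ such that $|\Theta|\le1$, $|\Theta|\le e^{-N}$ on $\mathcal S$, and
$$-\log|\Theta(\tau)|\le N(\sigma+\varepsilon')\operatorname{Re}(1/\tau)\qquad\text{for all large }|\tau|.$$

**Proof.** (a) The Schwarz–Christoffel map $i\tau=(w-\pi\sigma)^\alpha w^{1-\alpha}$ takes the upper half-plane in $w$ onto $\mathbb H\setminus\mathcal S$. Indeed, the interval $(0,\pi\sigma)$ goes to a slit in the direction $\zeta$, of length $\pi\sigma\alpha^\alpha(1-\alpha)^{1-\alpha}=1$. Hence $\pi h$ is the angle that this interval subtends at $w$.

Since $w=i\tau+O(1)$, we get $\tau h(\tau)\to\sigma$ as $\tau\to+\infty$. By odd reflection, $h/\operatorname{Re}(1/\tau)$ is continuous at infinity, which gives uniformity. As $\tau\to0$ along a ray other than the slit, $w$ tends nontangentially to an endpoint of the interval. The subtended angle therefore stays bounded below.

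(b) Let $\delta>0$ be small. The harmonic measure $h_\delta\le h$ of $\mathcal S_\delta=\zeta[\delta,1]$ is the Green potential of a finite positive measure $\mu$ on $\mathcal S_\delta$, and it equals $1$ there [18, §II.5]. The Green kernel is
$$\log\Big|\frac{\tau+\bar\xi}{\tau-\xi}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}\tau\operatorname{Re}\xi}{|\tau-\xi|^2}\Big)=(2+o(1))\operatorname{Re}\xi\,\operatorname{Re}\frac1\tau,\qquad\tau\to\infty.$$
Part (a) thus gives $2\int\operatorname{Re}\xi\,d\mu\le\sigma$.

Choose measures $\mu_N=N^{-1}\sum_j\delta_{\xi_j}$ on $\mathcal S_\delta$ that converge weakly to $(1+\delta)\mu$. By lower semicontinuity of the kernel and compactness, the potential of $\mu_N$ is at least $1$ on $\mathcal S_\delta$ for large $N$. For large $N$ we also have $2\int\operatorname{Re}\xi\,d\mu_N\le(1+2\delta)\sigma$. Put
$$\Theta(\tau)=\exp\Big(-\frac{N\delta}{\tau\operatorname{Re}\zeta}\Big)\prod_j\frac{\tau-\xi_j}{\tau+\bar\xi_j}.$$
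Both factors have modulus at most $1$. The first has modulus at most $e^{-N}$ on $\zeta(0,\delta]$, and the second has the same bound on $\mathcal S_\delta$. The estimate at infinity follows if $\delta$ is small enough. ∎

### 3.2 Approximation Error

Set $p=\lceil L\log^4L\rceil$. Write $\phi_\vartheta$ for the feature with parameter $\vartheta$, which is $y$ in the near field and $(s,y)$ in the far field.

We use the following form of [7, Theorem 1]. Let $\mathcal P$ be a finite-dimensional space with $\|P\|_\infty^2\le\mathcal K\|P\|_{L^2}^2$ for a probability measure. For $n$ independent samples $\vartheta_j$, with probability at least $1-2\dim\mathcal P\,e^{-cn/\mathcal K}$,
$$\|P\|_{L^2}^2\le\frac2n\sum_j|P(\vartheta_j)|^2\qquad\text{for all }P\in\mathcal P.\tag{3.5}$$

**Lemma 3.2 (Random quadrature).** For large $L$ there is an event $\mathcal E_L$, depending only on the hidden parameters and of probability at least $1-e^{-c\log^2L}$, on which the following holds. For $l=1,2$ and every $\beta\in L^2(\pi_l)$ there are coefficients with $\sum_j|U_j^{(l)}|\le\sqrt2\|\beta\|_{L^2(\pi_l)}$ and
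$$\Big\|\sum_jU_j^{(l)}\phi_{\vartheta_j}-\int\phi_\vartheta\,\beta\,d\pi_l\Big\|_{C^2}\le e^{-L}\|\beta\|_{L^2(\pi_l)}.$$
The norm is taken on $\overline{\Omega_1}$ for $l=1$ and on $\Omega_{2,L}$ for $l=2$.

**Proof.** Let $\mathcal P$ consist of the polynomials of total degree at most $p$ in $\vartheta$, restricted to the support of $\pi_l$. Each arcsine variable contributes at most a factor $2p+1$ to $\mathcal K$. By rotation invariance, the sphere contributes at most $Cp^{d-1}$. Thus $\mathcal K\le Cp^d$ for both subnetworks, and $n/\mathcal K\ge c\log^2L$. Let $\mathcal E_L$ be the event that (3.5) holds for both.

By (3.5) and duality, there are coefficients with the stated bound such that
$$\sum_jU_j^{(l)}P(\vartheta_j)=\int P\beta\,d\pi_l\qquad\text{for all }P\in\mathcal P.$$
It suffices to show that, for fixed $x$, each $x$-derivative of $\phi_\vartheta(x)$ of order at most two is uniformly within $e^{-2L}$ of an element of $\mathcal P$. We do this by truncating Chebyshev series.

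For $l=1$, these functions are entire in $y$ and bounded by $e^{CA}$ on a fixed complex neighborhood of the cube. The truncation error is at most $e^{CA-cp}$.

For $l=2$, they are sums of polynomials of degree at most two in $x-y$, multiplied by functions of $(s,r^2)$. Write $r^2=|x|^2+R_0^2-2|x|R_0\xi$, where $\xi\in[-1,1]$ is linear in $y$. We have $r\ge|x|/\log L$. By (P2) and Cauchy's estimate, the functions of $(s,\xi)$ are therefore holomorphic and $\lesssim1$ when $s$ is moved by a small constant and $\xi$ by $c/\log^2L$. The $s$-interval has length $O(\log L)$, so the truncation error is $\lesssim e^{-cp/\log^2L}$. Both errors are below $e^{-2L}$ for large $L$. ∎

**Lemma 3.3 (Near-field representation).** There is $\beta$ with $\|\beta\|_{L^2(\pi_1)}\lesssim1$ and
$$\Big\|u_1-\int\phi_y\,\beta\,d\pi_1\Big\|_{C^2(\overline{\Omega_1})}\lesssim e^{-L}.$$

**Proof.** Take $\chi\in C_c^\infty(B_{2R})$ equal to $1$ near $\overline{\Omega_1}$ and supported where $u_1$ is analytic. On its support, $\|\Delta^ju_1\|_{C^4}\le C^{j+1}(2j)!$. For $0\le t\le t_0=1/(4A)$, put
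$$w_t=\sum_{j=0}^L\frac{(-t\Delta)^ju_1}{j!}.$$
The $j$th term has $C^4$ norm at most $C(Cj/A)^j\le Ce^{-2j}$. Differentiating $e^{t\Delta}(\chi w_t)$ in $t$ gives
$$e^{t_0\Delta}(\chi w_{t_0})-\chi u_1=\int_0^{t_0}e^{t\Delta}\Big([\Delta,\chi]w_t+\chi\frac{\Delta(-t\Delta)^Lu_1}{L!}\Big)dt.$$
The commutator is supported away from $\overline{\Omega_1}$, so the right side is $O(e^{-cA}+e^{-2L})$ in $C^2(\overline{\Omega_1})$. The heat kernel at time $t_0$ is $(A/\pi)^{d/2}e^{-A|x-y|^2}$, and the density of $\pi_1$ is bounded below. This proves the claim. ∎

The next lemma bounds the coefficients needed for the correct exterior solution.

**Lemma 3.4 (Far-field representation).** Let $\varepsilon>0$ and $\mathcal B=e^{(b_1+\varepsilon)\lambda}$. If $T_0$ is large enough, there is a function $\beta$ on $(0,A)$ with $|\beta|\lesssim\mathcal B$ and
$$\Big|\partial_r^j\Big(\Phi_\kappa(r)-\int_0^A\rho_0(\zeta ar^\nu)\beta(a)\,da\Big)\Big|\lesssim e^{-L}\mathcal B$$
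for $j=0,1,2$ and $R/\log L\le r\le T_1:=T'+R$.

**Proof.** *Step 1: a cutoff.* For $Z=\ell e^{i\varphi}$ with $|\varphi|\le\pi/(2\nu)$, let
$$\Psi(Z)=\operatorname{Re}\big(-\kappa e^{i\theta}Z+\sigma Z^{-\nu}\big)=-|\kappa|\ell\cos(\psi+\varphi)+\sigma\ell^{-\nu}\cos\nu\varphi.$$
We claim that $\inf_\ell\Psi\le b_1$ on every ray. By symmetry assume $\psi\ge0$. If $\cos(\psi+\varphi)\ge0$, the infimum is at most $0$. Otherwise $\pi-\psi-\varphi$ and $\nu\varphi$ lie in $[0,\pi/2]$. Then (3.3) and the log-concavity of the cosine give
$$\inf_\ell\Psi=b_0\big(\cos^\nu(\pi-\psi-\varphi)\cos\nu\varphi\big)^{1/(\nu+1)}\le b_0\cos\frac{\nu(\pi-\psi)}{\nu+1}.$$

The function $\Psi$ is convex in $\ell$. A partition of unity in $\varphi$ therefore gives a smooth positive function $\ell(\varphi)$ with $\Psi(\ell(\varphi)e^{i\varphi})<b_1+\varepsilon/2$. This inequality persists on a band $\ell(\varphi)\le|Z|\le(1+\delta)\ell(\varphi)$.

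Let $\chi_0$ be a smooth cutoff that equals $1$ on the inner side of the band and $0$ on its outer side. Since $\operatorname{Re}Z^{-\nu}\ge0$ and $b_1\ge0$, we also have $-\operatorname{Re}(\kappa e^{i\theta}Z)\le b_1+\varepsilon/2$ on all of $\operatorname{supp}\chi_0$.

*Step 2: a holomorphic correction.* Take $\Theta$ from Lemma 3.1(b). For $t\in\mathbb H$, define
$$F(t)=\Phi_\kappa\big(e^{i\theta}(t+\zeta/A)^{1/\nu}\big),\qquad\chi(t)=\chi_0(t^{1/\nu}/\lambda),\qquad\Theta_L(t)=\frac{\Theta(t/T_1^\nu)^{\lceil L/N\rceil}}{(1+t)^2}.$$
We have $|t+\zeta/A|\ge\operatorname{Re}\zeta/A$ and $|(t+\zeta/A)^{1/\nu}-t^{1/\nu}|\le1$. Hence (3.2) gives
$$|F(t)|\lesssim\exp\big(-\operatorname{Re}(\kappa e^{i\theta}t^{1/\nu})\big),\qquad|\chi F|\lesssim\mathcal B.$$

On $\operatorname{supp}\nabla\chi$, write $t=(\lambda Z)^\nu$ with $Z$ in the band. There $|t|/T_1^\nu$ is as large as we wish when $T_0$ is large, and
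$$LT_1^\nu\operatorname{Re}(1/t)=(T_1/T)^\nu\lambda\operatorname{Re}Z^{-\nu},\qquad T_1/T\le1+(1+R)/T_0.$$
Choose first $\varepsilon'$ small and then $T_0$ large. Lemma 3.1(b) yields
$$|F/\Theta_L|\lesssim e^{\lambda\Psi(Z)+\varepsilon\lambda/2}\le\mathcal B\qquad\text{on }\operatorname{supp}\nabla\chi.$$

With $dm$ denoting area measure, set
$$w(t)=\frac1\pi\int_{\mathbb H}\frac{F(\xi)\,\bar\partial\chi(\xi)}{\Theta_L(\xi)(t-\xi)}\,dm(\xi),\qquad V=\chi F-\Theta_Lw.$$
Then $\bar\partial V=0$ in $\mathbb H$. The support of $\chi$ has radius $O(L^2)$, so
$$|w|\lesssim\mathcal B(1+|t|)^{-1},\qquad|V|\lesssim\mathcal B(1+|t|)^{-3}.$$
Laplace inversion along $\operatorname{Re}t=1/a$ gives
$$V(t)=\int_0^\infty e^{-at}\beta_0(a)\,da,\qquad|\beta_0(a)|\lesssim\mathcal Ba^2.$$

*Step 3: the error at real radii.* For $r$ in the stated range, put $t=\zeta(r^\nu-1/A)$. Then $F(t)=\Phi_\kappa(r)$, $t/T_1^\nu\in\mathcal S$ and $\operatorname{Re}t\ge c/\log^2L$. For large $T_0$, we have $\chi=1$ and $w$ holomorphic on $|t|<2T_1^\nu$. Thus $F-V=\Theta_Lw$ near our point.

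Two differentiations remove at most two factors of $\Theta$. Cauchy's estimate bounds the derivatives of $\Theta(t/T_1^\nu)$ and of $w$. Hence $F-V$ and its first two derivatives are $\lesssim e^{-L}\mathcal B$.

The part $a>A$ of the Laplace integral, together with its first two derivatives, is $\lesssim\mathcal Be^{-cA/\log^2L}\le\mathcal Be^{-L}$. So the required estimate holds for
$$\int e^{-\zeta ar^\nu}\beta_1(a)\,da,\qquad\beta_1(a)=e^{\zeta a/A}\beta_0(a)\mathbf 1_{(0,A)}(a).$$
This finishes the Gaussian case.

*Step 4: the $\tanh$ case.* For $t\in\mathbb H$ we have $\frac12(1-\tanh(t/2))=\sum_{j\ge1}(-1)^{j-1}e^{-jt}$. Let $(m_j)$ be the Dirichlet inverse of $((-1)^{j-1})$. For odd $j$, $m_j$ is the Möbius function, and $m_{2^ij}=2^{i-1}m_j$ for $i\ge1$. Thus $|m_j|\le j$, and
$$e^{-t}=\frac12\sum_{j\ge1}m_j\big(1-\tanh(jt/2)\big).$$
It follows that
$$\int e^{-\zeta ar}\beta_1(a)\,da=\int_0^\infty\big(1-\tanh(\zeta ar)\big)\beta_2(a)\,da,\qquad\beta_2(a)=\sum_j\frac{m_j}j\beta_1(2a/j).$$
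The bound $|\beta_1(a)|\lesssim\mathcal Ba^2$ gives absolute convergence and $|\beta_2(a)|\lesssim\mathcal Ba^2$.

Truncate the last integral at $A$, and replace the constant $1$ by the mean of $\tanh(\zeta ar)$ over $A/2<a<A$. Each change, with two derivatives, is $\lesssim\mathcal Be^{-cA/\log L}$. This gives the required $\beta$. ∎

**Theorem 3.5 (Upper bound for the loss).** For every $\varepsilon>0$, if $T_0$ is large enough, then on $\mathcal E_L$,
$$\min_U\mathcal L(U)^{1/2}\lesssim e^{-L+(b_1+\varepsilon)\lambda}.$$

**Proof.** For large $L$ we have $R_0>R_-$. The Dirichlet eigenvalues of $B_{R_0}$ are those of $B_R$ multiplied by $(1-1/\log L)^{-2}$. Their distance from $-\gamma$ is therefore at least $c/\log L$, whether or not $-\gamma$ is an eigenvalue of $B_R$. Hence the solution of $\mathcal GW=0$ in $B_{R_0}$ with boundary values $u_2$ has $H^2$ norm $O(\log L)$.

Glue this solution to $u_2$ and apply (2.2). This gives
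$$u_2(x)=\int_{|y|=R_0}\Phi_\kappa(|x-y|)\,J(y)\,dS(y),\qquad|x|>R_0,$$
where the jump $J$ of the normal derivative satisfies $\|J\|_{L^2}\le C\log L$.

For $x\in\Omega_{2,T'}$, the distance $|x-y|$ lies in the range of Lemma 3.4. The law of $a$ has density at least $L^{-C}$ on $(0,A)$. Thus, up to an error $\lesssim e^{-L}\mathcal B$ in $C^2(\Omega_{2,T'})$, the function $u_2$ is an integral of features against a density of $L^2(\pi_2)$ norm $\lesssim\mathcal B$.

Apply Lemma 3.2 to this density and to that of Lemma 3.3. The resulting network has $|U|\lesssim\mathcal B$ and piecewise $C^2$ error $\lesssim e^{-L}\mathcal B$. The exact solution makes all collocation residuals vanish, and there are at most $2L^M$ of them. ∎

### 3.3 Stability of the Empirical Loss

For any $U$, put $\mathcal R=\mathcal L(U)^{1/2}+e^{-L}$. The ridge term gives $1+|U|\le e^L\mathcal R$.

**Lemma 3.6 (From collocation points to norms).** If $R+1\le T\le L$, then
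$$\begin{aligned}&\|\mathcal Gv_1+qv_1-f\|_{L^\infty(\Omega_1)}+\|\mathcal Gv_2\|_{L^\infty(\Omega_{2,T})}\\&\qquad+\|v_1-g\|_{C^2(\partial D)}+\|[v]\|_{C^2(\Gamma)}+\|[\partial_rv]\|_{C^2(\Gamma)}\lesssim\mathcal R.\end{aligned}$$

**Proof.** Cover each of the four sets by analytic images of cubes contained in it. For the shell, use polar boxes of diameter comparable to $1$, so that the chart constants do not depend on $T$. In each cube the collocation points are $CL^{-3}$-dense.

By (P2), each residual $F$ is holomorphic within distance $c/\log L$ of the cube. It is bounded there by $e^{CL\log L}(1+|U|)$, where the exponential factor accounts for the near-field Gaussians. Its Chebyshev truncation $P$ of degree $p$ in each variable satisfies
$$\|F-P\|_{C^2}\lesssim e^{CL\log L-cp/\log L}(1+|U|)\le\mathcal R.$$
Markov's inequality gives $\|\nabla P\|_\infty\le Cp^2\|P\|_\infty$. Since $p^2L^{-3}\to0$, the norm $\|P\|_\infty$ is at most twice the maximum of $|P|$ over the collocation points. That maximum is $\lesssim\mathcal R$. Two more applications of Markov's inequality bound $\|P\|_{C^2}$. ∎

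For $R_*\ge R$, let $\|\cdot\|_{R_*}$ be the broken $H^2$ norm on $\Omega_1\cup(\Omega_2\cap B_{R_*})$. The next estimate holds for every draw of the hidden parameters.

**Theorem 3.7 (Stability).** For every $\varepsilon>0$ and $R_*\ge R$, if $T_0$ is large enough, then every trial function satisfies
$$\|v-u_\kappa\|_{R_*}\lesssim e^{L-(b_2-\varepsilon)\lambda}\,\mathcal R.$$

**Proof.** *Step 1: complex radii.* The sector $\Sigma$ is a convex cone with the positive axis in its interior. Fix $R'$ so large that every $z\in R'+\Sigma$ has distance at least $10(R_*+1)$ from $\mathbb C\setminus\Sigma$. In particular $|z|\ge10(R_*+1)$. Take $T_0\ge2R'$.

Let $\omega$ be a real unit vector and $y$ a real point with $|y|\le R_*+1$. For real $z$ we have $|z\omega-y|^2=(z-\xi)(z-\bar\xi)$ with $|\xi|=|y|$. The distance therefore continues holomorphically to $R'+\Sigma$ as
$$r(z,\omega,y)=z(1-\xi/z)^{1/2}(1-\bar\xi/z)^{1/2},\qquad|r-z|\le2|y|.$$
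The unit disc about $r$ lies in $\Sigma$. By (P1) and Cauchy's estimate, each far-field feature and its first two radial derivatives are at most $C|z|$, uniformly in $a$.

Let $F_\omega(z)$ be the continuation of $(\mathcal Gv_2)(z\omega)$. We have shown that $|F_\omega(z)/z|\lesssim e^L\mathcal R$ on $R'+\Sigma$. Lemma 3.6 gives $|F_\omega(z)/z|\lesssim\mathcal R$ on $[R',T]$. By the two-constants theorem,
$$|F_\omega(z)|\lesssim|z|\,e^{L-Lh(\tau)}\mathcal R,\qquad\tau=\zeta\Big(\frac{z-R'}{T-R'}\Big)^\nu.\tag{3.6}$$

*Step 2: the non-radiating part of $v_2$.* For $|x|\le R_*+1$, write $\Phi=\Phi_\kappa(r(z,\omega,x))$ and define
$$I_z(x)=z^{d-1}\int_{\mathbb S^{d-1}}\big(\Phi\,\partial_zv_2(z\omega)-v_2(z\omega)\,\partial_z\Phi\big)\,d\omega.$$
Green's identity gives $\partial_zI_z=-z^{d-1}\int\Phi F_\omega\,d\omega$ for real $z$, and hence on all of $R'+\Sigma$.

Consider the ray
$$z=R'+\ell\,e^{i(\theta-\psi/(\nu+1))},\qquad\ell>0,$$
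and put $c_\psi=\cos(\nu\psi/(\nu+1))>0$. On this ray, (3.2) and Cauchy's estimate bound $\Phi$ and $\partial_z\Phi$ by $Ce^{-|\kappa|c_\psi\ell}$. The network grows at most polynomially, so $I_z\to0$. Integrating along the ray and using (3.6), we obtain
$$|I_{R'}(x)|\lesssim e^L\mathcal R\int_0^\infty(1+\ell)^d\,e^{-Lh(\tau)-|\kappa|c_\psi\ell}\,d\ell.\tag{3.7}$$

Choose $0<\delta<1$ with $\delta b_2\le\varepsilon$. On the ray, $\arg\tau=-\nu\psi/(\nu+1)$. By Lemma 3.1(a) there is $C_\delta$ such that, for large $T_0$,
$$Lh(\tau)\ge(1-\delta)\sigma c_\psi\lambda^{\nu+1}\ell^{-\nu}\qquad\text{for }\ell\ge C_\delta T.$$
For these $\ell$, formula (3.3) gives
$$Lh(\tau)+(1-\delta)|\kappa|c_\psi\ell\ge(1-\delta)b_2\lambda.$$
For $\ell\le C_\delta T$, Lemma 3.1(a) gives $h(\tau)\ge c_\delta>0$. Then $Lh\ge c_\delta T_0^{1/2}\lambda\ge b_2\lambda$ for large $T_0$. In particular $L\ge b_2\lambda$.

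The remaining factor $e^{-\delta|\kappa|c_\psi\ell}$ makes the integral in (3.7) converge. Since $\mathcal GI_{R'}=0$ in $B_{R_*+1}$, interior estimates yield
$$\|I_{R'}\|_{H^2(B_{R_*})}\lesssim e^{L-(b_2-\varepsilon)\lambda}\mathcal R.\tag{3.8}$$

*Step 3: the radiating part.* By Lemma 3.6 and the trace theorem, there is $Y\in H^2(\Omega_1)$ with Cauchy data $([v],[\partial_rv])$ on $\Gamma$ and $\|Y\|_{H^2}\lesssim\mathcal R$. Then
$$E=v-u_\kappa-Y\mathbf 1_{\Omega_1}$$
belongs to $H^2(\Omega\cap B_{R'})$. Both $F=\mathcal GE+qE$, in $L^2(\Omega\cap B_{R'})$, and $E|_{\partial D}$, in $H^{3/2}$, are $\lesssim\mathcal R$.

Extend $E$ and $F$ by zero outside $B_{R'}$. On both sides of $\partial B_{R'}$, define
$$I(x)=\int_{|y|=R'}\big(\Phi_\kappa(|x-y|)\,\partial_rE(y)-E(y)\,\partial_{r_y}\Phi_\kappa(|x-y|)\big)\,dS(y),$$
using the inner traces of $E$. By (2.2) applied to $u_\kappa\mathbf 1_{\{|x|>R'\}}$, the function $u_\kappa$ contributes nothing to $I$ inside $B_{R'}$. Thus $I=I_{R'}$ on $B_{R_*}$.

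The distributions $\mathcal GE$ and $\mathcal GI$ have the same surface terms on $\partial B_{R'}$. Hence $W=E-I$ satisfies $\mathcal GW+qW=F-qI$ in $\Omega$, and it lies in $H^2_{\rm loc}(\overline\Omega)$ by interior regularity. It is $\kappa$-radiating, because $W=-I$ outside $B_{R'}$. Since $\partial D$ and $\operatorname{supp}q$ lie in $\overline{B_R}$, Assumption 2.3 gives
$$\|W\|_{H^2(\Omega\cap B_{R'})}\lesssim\mathcal R+\|I\|_{H^2(B_R)}.$$
Finally, $v-u_\kappa=W+I+Y\mathbf 1_{\Omega_1}$ on $\Omega\cap B_{R_*}$. The theorem follows from (3.8) and $L\ge b_2\lambda$. ∎

### 3.4 The Selection Theorem

**Theorem 3.8.** Let $|\theta|<\pi/(2\nu)$ and $\gamma e^{2i\theta}\notin(-\infty,0]$, and let $\kappa$ be the root (3.1). Suppose that Assumptions 2.1 and 2.3 hold. For every $\varepsilon>0$ and $R_*\ge R$ there are $T_0$ and $L_0$ with the following property. If $L\ge L_0$, then on the event $\mathcal E_L$, which has probability at least $1-e^{-c\log^2L}$,
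$$\|u_L-u_\kappa\|_{R_*}\le\exp\Big(-(b_2-b_1-\varepsilon)\,(LT^\nu)^{1/(\nu+1)}\Big)$$
for all $(T,T')$-admissible collocation sets satisfying (3.4). Here $b_2-b_1>0$, and $T_0$ depends only on $\varepsilon,R,R_*,\gamma,\theta,\nu$.

**Proof.** Apply Theorems 3.5 and 3.7 with $\varepsilon/3$. At the minimizer, $\mathcal R\lesssim e^{-L+(b_1+\varepsilon/3)\lambda}$. The factors $e^{-L}$ and $e^L$ cancel, so the error is at most $L^Ce^{-(b_2-b_1-2\varepsilon/3)\lambda}$. Since $\lambda\ge L^{1/3}$, we have $L^C\le e^{\varepsilon\lambda/3}$ for large $L$. ∎

In particular, one may keep $T=T'=T_0$ fixed as $L\to\infty$. The condition at infinity is then recovered exactly in the limit, although the equation is never sampled outside a fixed ball. By the Borel–Cantelli lemma, the convergence is almost sure.

**Corollary 3.9 (Rate in the number of neurons).** Take $T=T'=L/\log L$, so that no parameter of the method depends on $\gamma,q,f,g$. For every problem satisfying the hypotheses of Theorem 3.8 and every $R_*\ge R$, on $\mathcal E_L$ and for large $L$,
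$$\|u_L-u_\kappa\|_{R_*}\le\exp\big(-n^{1/d}/\log^6n\big).$$

**Proof.** Condition (3.4) holds for large $L$. Moreover,
$$\lambda\ge L(\log L)^{-2/3}\ge c\,n^{1/d}(\log n)^{-4-2/d-2/3},$$
and $4+2/d+2/3<6$. ∎

**Remark 3.10.** No linear trial space can improve the power $n^{1/d}$ uniformly over analytic data. Take $D=\emptyset$ and $q=0$. For any space $V\subset H^2(\Omega_1)$ of dimension $2n$, some nonzero polynomial $f$ of degree at most $Cn^{1/d}$ is orthogonal to $\mathcal GV$. Normalize its maximum modulus on the complex ball of radius $2R$ to be $1$. The Bernstein–Walsh and Markov inequalities give $\|f\|_{L^2(\Omega_1)}\ge e^{-Cn^{1/d}}$. The solution with this source has $H^2$ distance at least $ce^{-Cn^{1/d}}$ from $V$.

**Remark 3.11.** Normally distributed collocation points, similar to those used in [21], are covered. Let $X_2$ consist of $\lfloor L^{M-1}\rfloor$ standard normal points conditioned to lie in $\Omega_2$. A union bound shows that, with probability tending to one, $X_2$ meets the requirements with
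$$T^2=2(M-3d-2)\log L,\qquad T'^2=2M\log L.$$
Since $T_0$ does not depend on $M$, condition (3.4) holds for large $M$ and $L$.

## 4. Examples

### 4.1 The Helmholtz Equation

**Corollary 4.1 (Sharp phase threshold).** Let $\gamma=-k^2$ with $k>0$, let $q$ be real, and let Assumption 2.1 hold.

(a) If $0<\theta<\pi/(2\nu)$, Theorem 3.8 and Corollary 3.9 hold with $u_\kappa$ the outgoing solution $u^{\rm out}$. If $-\pi/(2\nu)<\theta<0$, they hold with the incoming solution. In both cases,
$$b_2-b_1=2b_0\sin\frac{\nu\pi}{2(\nu+1)}\,\sin\frac{\nu|\theta|}{\nu+1}.$$

(b) Suppose also that $f$ and $g$ are real and that $u^{\rm out}$ does not vanish identically in $\Omega_2$. With the parameters of Corollary 3.9, $u_L\to u^{\rm out}$ in $L^2(\Omega_1)$ almost surely if $\theta>0$. If $\theta\le0$, this convergence almost surely fails.

**Proof.** Assumption 2.3 holds for $\kappa=\pm ik$. Condition (3.1) selects $\kappa=-ik$ for $\theta>0$ and $\kappa=ik$ for $\theta<0$. In both cases $|\psi|=\pi/2-|\theta|$, which proves (a).

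For (b), note that $\operatorname{Im}u^{\rm out}\ne0$ in $L^2(\Omega_1)$. Otherwise the energy flux through $\Gamma$ would vanish, and Rellich's theorem would give $u^{\rm out}=0$ in $\Omega_2$. For $\theta<0$, the limit is $\overline{u^{\rm out}}\ne u^{\rm out}$. For $\theta=0$, the loss is invariant under conjugation of $U$, so its unique minimizer is real. The distance from $u_L$ to either $u^{\rm out}$ or $\overline{u^{\rm out}}$ is then at least $\|\operatorname{Im}u^{\rm out}\|_{L^2(\Omega_1)}$. ∎

### 4.2 Decaying and Growing Solutions

**Example 4.2.** Let $\gamma>0$, $q\ge0$ and $\theta=0$, with data as in Assumption 2.1. Then $\kappa=\sqrt\gamma$, $b_1=0$ and $b_2=b_0$. Real weights select the decaying solution. This includes $\tanh$ features, which do not themselves decay.

**Example 4.3.** Let $D=\emptyset$, $q=0$ and $f=\mathbf 1_{B_R}$. By (2.2), Assumption 2.3 holds for every $\kappa$. Take Gaussian features, $\theta>0$, and $\gamma=\kappa^2$ with $\arg\kappa=-\pi/2-\theta/2$. The limit is $\Phi_\kappa*f$, which is a multiple of $\Phi_\kappa$ outside $B_R$. The multiple is nonzero because the Bessel function $I_{d/2}$ has only imaginary zeros.

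This limit grows exponentially, although every feature decays and the equation has a solution in $H^2(\mathbb R^d)$. The method computes the continuation of the resolvent across the continuous spectrum, as complex scaling does.

### 4.3 Failure with a Fixed Weight Range

We now give both subnetworks the Gaussian features of the multidimensional experiments in [21],
$$\phi(x)=\prod_{i=1}^d e^{-w_i^2(x_i-y_i)^2},\qquad w_i\sim\mathrm{Unif}(-r_l,r_l),\qquad y_i\sim\mathrm{Unif}(-1,1),\tag{4.1}$$
with fixed ranges $r_1,r_2>0$. We keep the loss (2.3).

**Theorem 4.4.** Let $D\ne\emptyset$ have an analytic boundary, and let $\gamma>0$, $q=f=0$ and $g=\cosh(\sqrt\gamma x_1)$. Give each subnetwork between $L^{4d+1}$ and $L^M$ independent features (4.1). Use $(T,T')$-admissible collocation sets with $R+1\le T\le T'\le\sqrt L$. For every $R_*\ge R$ there is $c>0$ such that, for large $L$ and with probability at least $1-e^{-cL}$,
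$$\min_U\mathcal L(U)\le e^{-L},\qquad\|u_L-\cosh(\sqrt\gamma x_1)\|_{L^\infty(\Omega\cap B_{R_*})}\le e^{-cL}.$$
In particular, $u_L$ does not converge to the decaying solution.

**Proof.** Write $u^\sharp=\cosh(\sqrt\gamma x_1)$. We first approximate $u^\sharp$ with coefficients of size $e^{O(L^{2/3})}$. Fix a subnetwork and put $\vartheta=(w/r_l,y)\in[-1,1]^{2d}$. For a function $F$ holomorphic near the closed unit polydisc, let $F_{2j}$ be its Taylor coefficient of $\vartheta_1^{2j}$, and set
$$\Lambda(F)=\sum_{j\ge0}\frac{(-\gamma/r_l^2)^j\,j!}{(2j)!}F_{2j}.$$
Then $\Lambda(\phi_\vartheta(x))=u^\sharp(x)$, and $\Lambda$ is bounded in the supremum norm of the polydisc.

For $|x|\le\sqrt L$, the feature and its first two $x$-derivatives are at most $e^{CL}$ on the polydisc of radius $3$. Their Taylor polynomials of a suitable degree $p_1=O(L)$ therefore have error at most $e^{-3L}$ on the unit polydisc.

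For a polynomial $P$ of degree $p_1$, V. Markov's coefficient inequality gives $|P_{2j}|\le p_1^{2j}\|P\|_\infty/(2j)!$, where the norm is taken on the real cube. Hence
$$|\Lambda(P)|\le\|P\|_\infty\sum_j\frac{(Cp_1^2)^j}{(j!)^3}\le e^{CL^{2/3}}\|P\|_\infty.$$
For the uniform law, $\mathcal K\le(p_1+1)^{4d}$, so (3.5) holds with probability at least $1-e^{-cL}$. By duality, $\Lambda$ agrees on these polynomials with $\sum_jU_j\delta_{\vartheta_j}$, where $\sum_j|U_j|\le e^{CL^{2/3}}$. The corresponding subnetwork approximates $u^\sharp$ within $e^{-2L}$ in $C^2(\overline{B_{\sqrt L}})$.

Using this construction in both subnetworks shows that the minimizer satisfies
$$\mathcal L(U)^{1/2}\le e^{-L+CL^{2/3}},\qquad|U|\le e^{CL^{2/3}}.$$
The proof of Lemma 3.6 applies to the features (4.1). All residual norms in that lemma are thus at most $e^{-L/2}$.

Both computed subnetworks are entire functions, bounded by $e^{CL^{2/3}}$ on each fixed complex ball. If a function with these bounds is $O(e^{-cL})$ on a fixed real cube, then it is $O(e^{-c'L})$ on every fixed ball. This follows from the two-constants theorem, applied in one variable at a time.

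Consequently $\mathcal Gv_1$ is exponentially small inside the obstacle $D$. Since $v_1-u^\sharp$ is exponentially small on $\partial D$, the maximum principle makes it exponentially small in $D$, and hence on every fixed ball.

Likewise, $\mathcal Gv_2$ is exponentially small in $B_R$. The difference $v_2-u^\sharp=(v_1-u^\sharp)-[v]$ is exponentially small on $\Gamma$. The same argument in $B_R$ proves the estimate for $v_2$. ∎

This does not contradict the conditional estimate in [21], which contains a term for the unsampled tail. It shows that a small collocation loss and decaying features do not by themselves control that term.

## 5. Summary

For analytic near-field data and a homogeneous constant-coefficient exterior equation, we identified the condition at infinity imposed by the ridge-regularized far-field networks of Section 2. When $\gamma e^{2i\theta}\notin(-\infty,0]$ and the corresponding problem is well posed, weights of phase $e^{-i\theta}$ select the solution that decays along $\arg r=\theta$. Any positive admissible phase therefore gives a convergent Helmholtz solver whose algorithm uses no absorbing layer, boundary operator or Green function. The weight law matters, since fixed uniform ranges can select the wrong solution even for a coercive equation.

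The results are asymptotic and assume exact arithmetic, and we report no numerical experiments. The number of collocation points is polynomial in $n$ but has not been optimized. We have not shown that the exponent $b_2-b_1$ is attained by the error. The case $\gamma=0$, long-range coefficients, systems with several wave speeds, and least squares without regularization are not covered.
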